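\documentclass[11pt]{article}
\usepackage[linesnumbered,algoruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dsf}{d_{\mathrm{SF}}}
\newcommand{\est}{\widehat{\gamma}}
\newcommand{\conf}{N_{\mathrm{conf}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\bl}{\mathrm{bl}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\bf\LARGE The Price of Self-Consistency in Sequential Evaluation}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An evaluator scores $n$ items one at a time, using only comparisons with earlier items, and each score is perturbed by noise of size $\delta$. Wang and Pananjady showed that percentile scores determine a random ranking up to error $\Theta(\delta)$, but that every rule in their model creates \emph{conflicts}, in which the worse of two items is assigned the higher score. They left open the study of evaluators who consult their earlier scores and can therefore avoid conflicts. We determine how far conflicts can be reduced, over all such evaluators and all estimators, when $n\ge\delta^{-2}$. With no conflicts, the optimal error is $\Theta(\delta^{\log_2(3/2)})$. With $K$ conflicts per item, it is $\delta^{1/(2\log 2)+o(1)}$ throughout the range $1\le K=o(\log(1/\delta))$, and it is of order $\delta\exp(\Theta(\log^3(1/\delta)/K^2))$ for $K\ge\log(1/\delta)$. In particular, $\Theta(\log^{3/2}(1/\delta))$ conflicts per item are necessary and sufficient for error $O(\delta)$, whereas every rule in the original model makes $\Omega(\sqrt n)$. The lower bounds are information-theoretic, and the upper bounds are attained by sorting the raw scores.
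\end{abstract}

\section{Introduction}\label{sec:intro}

Picture an examiner who hears a long series of oral exams and announces each grade on the spot. After a while she realizes that the first few students, to whom she gave middling grades, were among the weakest. She can keep honoring those grades, but then most of the class is squeezed into the upper half of the scale. Or she can recalibrate, and knowingly grade some students below weaker predecessors. How often must she do the latter if her grades are to remain informative?

Wang and Pananjady~\cite{wp} introduced a framework in which this question can be posed. In their model, the score of an item is a function of its position and of its rank among the items seen so far, plus noise of size $\delta$. For percentile scores and a uniformly random ranking, they show that the optimal estimation error is $\Theta(\delta)$~\cite[Corollary~1 and Theorem~2]{wp}. They also show that every scoring rule in the model has a \emph{conflict} on some ranking, meaning a pair whose noiseless scores are in the wrong order~\cite[Proposition~1]{wp}. As future work, they propose letting scores depend on earlier scores, noting that a real evaluator may stay consistent with her early mistakes for the sake of fairness~\cite[Sections~3 and~8]{wp}.

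In this larger model conflicts are avoidable, since the evaluator can place each score midway between the scores of the item's two neighbors. One might therefore hope to remove the conflicts and keep the error $O(\delta)$. We show that this is impossible, and we find three regimes.

\begin{enumerate}[label=(\arabic*)]
\item \textbf{Perfect consistency changes the rate.} With no conflicts, the best achievable error is of order $\delta^{0.584\ldots}$, however the scores are processed afterwards (Theorem~\ref{thm:zero}).

\item \textbf{A few conflicts help, and then progress stalls.} One conflict per item improves the exponent to $0.721\ldots$. The exponent stays there for every budget that is $o(\log(1/\delta))$ (Theorem~\ref{thm:few}).

\item \textbf{Full accuracy costs $\log^{3/2}(1/\delta)$ conflicts per item.} With $K\ge\log(1/\delta)$ conflicts per item, the optimal error exceeds $\delta$ by a factor of order $\exp(\Theta(\log^3(1/\delta)/K^2))$ (Theorem~\ref{thm:many}).
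\end{enumerate}

After discussing earlier work (Section~\ref{sec:related}), we define the model and show that rules which ignore the history make $\Omega(\sqrt n)$ conflicts per item (Section~\ref{sec:model}). We then give a family of evaluators that runs from the midpoint rule to the percentile rule (Section~\ref{sec:family}) and state the three theorems (Section~\ref{sec:results}). Open questions are in Section~\ref{sec:discussion} and proofs are in Section~\ref{sec:proofs}.

\section{Related work}\label{sec:related}

Besides~\cite{wp}, two bodies of work bear on our results.

\subsection{Consistency in human judgment}

Parducci and Wedell~\cite{parducci} explain shifts in rating scales using a principle that each stimulus is consistently assigned to one category. Haubensak~\cite{haubensak} models raters who settle on a scale in the first few trials and then stay consistent with it. These models are descriptive. We ask how much accuracy any consistent rater must lose.

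\subsection{Online algorithms and information theory}

\paragraph{Irrevocable ranking.}
The closest algorithmic work is on secretary ranking, by Assadi, Balkanski and Paes Leme~\cite{assadi}. There, $n$ randomly ordered items are placed irrevocably in distinct slots. With $n$ slots the optimal number of inversions is $\Theta(n^{3/2})$, and with about $n^3$ slots a binary search tree avoids inversions with high probability. For intermediate numbers of slots they give an algorithm that switches from the tree to percentile estimates. Our Proposition~\ref{prop:table} is an analogue of their first result, and the evaluator in Theorem~\ref{thm:few} uses a switch of a similar kind. Their problem has no noise and no estimation stage, so it gives no bound on what can be inferred from the scores.

\paragraph{List labeling.}
In list labeling, labels must respect the order but may be revised at a cost. Bender et al.~\cite{bender} show that, with linearly many labels, the optimal cost per operation of history-independent schemes is $\Theta(\log^{3/2}n)$. The same power appears in our threshold, but our scores cannot be revised, and we know of no reduction between the problems.

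\paragraph{Random trees and random measures.}
The limiting score distribution of the midpoint rule is one of the random distributions of Dubins and Freedman~\cite{dubins}. The exponent $1/(2\log2)$ is its dimension, and calculations of this kind go back to Kinney and Pitcher~\cite{kinney}. Our contribution is to show that this exponent, and its second-moment counterpart $\log_2(3/2)$, limit every evaluator and every estimator. Splitting at the median of $2k+1$ items is a classical device in sorting and searching~\cite{vanemden,poblete}.

\paragraph{Counting arguments.}
The lower bound in Theorem~\ref{thm:few} adapts the weight argument for binary search with lies~\cite{rivest}. Lemma~\ref{lem:test} uses a standard rate-distortion converse; see~\cite{wmw} for rate-distortion theory on permutations.

\section{Modeling consistency: Setup and intuition}\label{sec:model}

The true ranking $\gamma^*$ is a uniformly random permutation of $[n]$, with larger ranks for better items. Item $t$ arrives at time $t$, and its relative rank is $r_t^*:=|\{s\le t:\gamma^*(s)\le\gamma^*(t)\}|$. An \emph{evaluator} is a sequence of measurable functions, which may depend on $n$ and $\delta$, producing
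\begin{align}\label{eq:model}
x_t=x(t,r^*_{1:t},y_{1:t-1})\in[0,1],\qquad y_t=x_t+\epsilon_t .
\end{align}
The noise terms $\epsilon_t$ are i.i.d.\ uniform on $[-\delta,\delta]$ and independent of $\gamma^*$. We call $x_t$ the \emph{score} and $y_t$ the \emph{report}. This is the more general of the two extensions proposed in~\cite[Section~3]{wp}, with the scale and the noise of their lower bound.

An \emph{estimator} maps $y$ to a ranking $\est$. Its error is the normalized Spearman's footrule
\[
\dsf(\est,\gamma^*):=\frac1{n^2}\sum_{t=1}^n|\est(t)-\gamma^*(t)|.
\]
We write $\est_0$ for the ranking obtained by sorting the reports.

As in~\cite{wp}, items $s$ and $t$ are in \emph{conflict} if $(x_s-x_t)(\gamma^*(s)-\gamma^*(t))<0$. Let $\conf$ be the number of unordered pairs in conflict. The \emph{conflict load} of the evaluator is $\kappa:=\E[\conf]/n$, the average number of earlier scores that a new score contradicts. Our object of study is
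\[
R(K):=\inf\ \E[\dsf(\est,\gamma^*)],
\]
where the infimum runs over all evaluators with $\kappa\le K$ and all estimators.

The evaluator and the estimator may be designed together. In particular, the evaluator may react to past noise and may use one item's score to convey information about other items. Shared randomness would change little: by Markov's inequality applied to the random seed, a randomized pair with load at most $K$ has error at least $R(2K)/2$.

The original model consists of the \emph{tables} $x_t=x(t,r_t^*)$ that are strictly increasing in the relative rank. Its parametric case is the \emph{percentile rule} $x_t=r_t^*/(t+1)$. Our baseline is a quantitative form of~\cite[Proposition~1]{wp}.

\begin{proposition}\label{prop:table}
There are universal constants $c,C,n_0>0$ such that, for $n\ge n_0$, every table has $\kappa\ge c\sqrt n$ and the percentile rule has $\kappa\le C\sqrt n$.
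\end{proposition}

The proof is in Section~\ref{sec:pf-table}. Thus the percentile rule is the most consistent table up to a constant, and doing better requires the history.

From now on, logarithms without a subscript are natural, and we use the standing assumptions and notation
\begin{align}\label{eq:standing}
0<\delta\le\delta_0,\qquad n\ge\delta^{-2},\qquad L:=\log(1/\delta),\qquad D:=\lceil\log_2(2/\delta)\rceil .
\end{align}
Here $\delta_0$ is a small universal constant. The letters $c$ and $C$ denote positive universal constants whose values may vary.

\section{A family of evaluators}\label{sec:family}

Identify the nodes of the binary tree with binary words $v$, and let $|v|$ be the depth of $v$. Put $I_\emptyset=[0,1)$, and let $I_{v0}$ and $I_{v1}$ be the lower and upper halves of $I_v$. In Algorithm~\ref{alg:median}, each node scores its first $2k+1$ items by the percentile rule, rescaled to $I_v$. It then commits to their median as the boundary between the two halves of $I_v$.

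\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Integers $k\ge0$ and $h\ge0$. Initially no node holds an item.}
\ForEach{arriving item}{
Set $v\leftarrow\emptyset$.\;
\While{$|v|<h$ and $v$ holds $2k+1$ items}{
Set $v\leftarrow v0$ if the item is worse than their median, and $v\leftarrow v1$ otherwise.\;}
Let $v$ hold the item. Suppose it has rank $r$ among the $s$ items now held by $v$.\;
\eIf{$|v|<h$}{Give it the score $\inf I_v+2^{-|v|}\,r/(s+1)$.\;}{Give it the midpoint of $I_v$ as its score.\;}
}
\caption{The median rule with parameters $(k,h)$.}\label{alg:median}
\end{algorithm}

For $k=0$ this is the midpoint rule truncated at depth $h$, and it has no conflicts. For $h\ge1$ and $2k+1\ge n$ it is the percentile rule.

\begin{proposition}\label{prop:median}
For $0\le k\le D$, the median rule with parameters $(k,D)$ satisfies
\[
\kappa\le C\sqrt{2k+1}\,L
\qquad\text{and}\qquad
\E[\dsf(\est_0,\gamma^*)]\le C\delta\Big(1+\frac1{2k+3}\Big)^{D}.
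\]
\end{proposition}

Section~\ref{sec:pf-median} gives the proof. Informally, a median of $2k+1$ items divides the later arrivals with an imbalance of order $1/\sqrt k$. This raises the chance that two scores are close by a factor $1+\Theta(1/k)$ per level. The items scored before the median is fixed cost about $\sqrt k$ conflicts per level for each later item. There are about $L$ levels, so the error is $O(\delta)$ once $k$ is of order $L$, at a load of order $L^{3/2}$.

\section{Theoretical results}\label{sec:results}

All results in this section assume~\eqref{eq:standing}. Each upper bound is attained by an explicit evaluator together with the uncorrected ranking $\est_0$.

\subsection{No conflicts}

\begin{theorem}\label{thm:zero}
Let $\alpha:=\log_2(3/2)=0.584\ldots$. Then $c\,\delta^{\alpha}\le R(0)\le C\,\delta^{\alpha}$.
\end{theorem}

We prove this in Section~\ref{sec:pf-zero}. A conflict-free evaluator must divide an interval of the scale before learning how the later items will divide. We show that, whatever she does, two items end up in a common interval of length $\delta$ with probability $\Omega(\delta^\alpha)$. We also show that consistency leaves her only $O(1/\delta)$ nats, over the entire second half of the sequence, with which to signal anything further.

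\subsection{A small budget of conflicts}

\begin{theorem}\label{thm:few}
Let $\beta:=1/(2\log2)=0.721\ldots$. For $1\le K\le L$,
\[
\delta^{\beta}\,(eL/K)^{-CK}\;\le\;R(K)\;\le\;\delta^{\beta}\,e^{C\sqrt{L\log L}} .
\]
In particular, $R(K)=\delta^{\beta+o(1)}$ as $\delta\to0$ whenever $1\le K=o(L)$.
\end{theorem}

Section~\ref{sec:pf-few} contains the proof. The error in Theorem~\ref{thm:zero} comes from rare, heavily crowded parts of the scale, and a small budget is enough to detect and repair them. The crowding around a typical item builds up over order $L$ levels of the tree, and $o(L)$ conflicts cannot undo it.

\subsection{The budget needed for full accuracy}

\begin{theorem}\label{thm:many}
For every $K\ge L$, including $K=\infty$,
\[
c\,\delta\exp\Big(\frac{cL^3}{K^2}\Big)\;\le\;R(K)\;\le\;C\,\delta\exp\Big(\frac{CL^3}{K^2}\Big).
\]
\end{theorem}

Since $R$ is nonincreasing, this locates two thresholds.

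\begin{corollary}
As $\delta\to0$, we have $R(K)=\delta^{1-o(1)}$ if and only if $K/\log(1/\delta)\to\infty$, and $R(K)=O(\delta)$ if and only if $K=\Omega(\log^{3/2}(1/\delta))$.
\end{corollary}

The case $K=\infty$ extends the lower bound of~\cite[Theorem~2]{wp}, for $n\ge\delta^{-2}$, from the percentile rule to every evaluator. So the history cannot improve the rate $\delta$. At that rate, it can lower the load from order $\sqrt n\ge1/\delta$ to order $\log^{3/2}(1/\delta)$, and no further.

Theorem~\ref{thm:many} is proved in Section~\ref{sec:pf-many}. The lower bound cannot assume any tree structure, and it uses a betting argument instead. Each time the number of items doubles, we group the current ranks into pairs of blocks and record which block of each pair receives more of the next arrivals. For a fixed point of the scale, lying in the winning block is a fair bet. For a late item it is a favorable bet, because the winning block tends to be the wider one. An evaluator with few conflicts passes this advantage from the item to its score. The scores must then concentrate on a small part of the scale, which limits the information they carry.

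\section{Discussion}\label{sec:discussion}

Conflicts appear in~\cite{wp} as a harmful effect of sequential bias. Our results show that a certain number of them is needed for the scores to be informative. An evaluator who revises her scale loses little, while one who honors every earlier score loses accuracy that no estimator can restore.

\paragraph{Limitations and open problems.}
The results concern long sequences and small noise, and the constants are far too large to say anything about a contest with twenty entrants. We have not treated $1/\delta\ll n<\delta^{-2}$, or the passage from exponent $\alpha$ to exponent $\beta$ for $0<K<1$. The two constants in the exponent of Theorem~\ref{thm:many} differ, so the exact power of $\delta$ is open when $K$ is a constant multiple of $L$. The lower bounds assume uniform noise, although the upper bounds use only that the noise is bounded. Finally, we measure consistency on the scores $x_t$, following~\cite{wp}. An evaluator who tries to agree with her noisy reports $y_t$ is covered only through the conflict load that she incurs, and deserves a separate analysis.

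\section{Proofs}\label{sec:proofs}

\subsection{Notation and preliminaries}\label{sec:prelim}

We write $a\lesssim b$ for $a\le Cb$. We use without comment that any fixed power of $L$ is smaller than any fixed power of $1/\delta$, once $\delta_0$ is small enough.

\paragraph{Values and gaps.}
Let $U_1,U_2,\ldots$ be i.i.d.\ uniform on $(0,1)$ and independent of the noise, and realize $\gamma^*$ as the ranking of $U_{1:n}$. We call $U_t$ the \emph{value} of item $t$. Items after time $n$ are used only in the analysis. The relative ranks are independent, with $r_t^*$ uniform on $[t]$. Let $\F_t:=\sigma(r^*_{1:t},\epsilon_{1:t})$, so that $x_{1:t}$ is $\F_t$-measurable.

The first $t$ values cut $(0,1)$ into $t+1$ \emph{gaps}. Since order statistics are independent of ranks,
\begin{align}\label{eq:dirichlet}
\text{given $\F_t$, the gap lengths at time $t$ have the Dirichlet$(1,\ldots,1)$ law.}
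\end{align}
Each length has mean $1/(t+1)$ and second moment $2/((t+1)(t+2))$. The same holds at any finite $(\F_t)$-stopping time, by conditioning on its value.

\paragraph{The search tree.}
Let $J_\emptyset=(0,1)$. Given the open interval $J_v$, let $\tau_v$ be the first item whose value lies in $J_v$. This value splits $J_v$ into a lower open interval $J_{v0}$ and an upper one $J_{v1}$. Put $w_v:=|J_v|$. Let $\sigma_v$ be the time at which $J_v$ is created, so that $\sigma_\emptyset=0$ and $\sigma_{v0}=\sigma_{v1}=\tau_v$. These are almost surely finite $(\F_t)$-stopping times.

At time $\tau_v$, both $J_{v0}$ and $J_{v1}$ are gaps. By~\eqref{eq:dirichlet}, the ratio $w_{v0}/w_v$ is therefore uniform and independent of $(w_v,\F_{\tau_v})$. Hence for $p\ge0$, $b\in\{0,1\}$ and any $\F_{\tau_v}$-measurable $f\ge0$,
\begin{align}\label{eq:split}
\E[w_{vb}^p\,f]=\frac1{p+1}\,\E[w_v^p\,f].
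\end{align}
Taking $f=1$, and then differentiating at $p=1$, gives
\begin{align}\label{eq:moments}
\E\sum_{|v|=j}w_v^p=\Big(\frac2{p+1}\Big)^j,
\qquad
\E\sum_{|v|=j}w_v\log\frac1{w_v}=\frac j2 .
\end{align}
Let $n_v$ be the number of items $t\le n$ with $U_t\in J_v$. All of them arrive after time $\sigma_v$, and
\begin{align}\label{eq:binomial}
\text{given $U_{1:\sigma_v}$,}\qquad n_v\sim\mathrm{Bin}\big((n-\sigma_v)_+,\,w_v\big).
\end{align}

\paragraph{Three lemmas.}
The \emph{bins} are the intervals $I_z$ with $|z|=D$, with the point $1$ added to the last one. Their number satisfies $2/\delta\le2^D<4/\delta$. The following lemmas are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:raw}
If $\mu_z$ is the fraction of the scores that lie in bin $z$, then
\[
\dsf(\est_0,\gamma^*)\le\frac{2\conf}{n^2}+17\sum_z\mu_z^2.
\]
\end{lemma}

\begin{lemma}\label{lem:test}
Fix an evaluator. Let $x'\in[0,1]^n$ be a random vector with $|x'_t-x_t|\le\delta$ for all $t$. Let $W$ be a random step function on $[0,1]$, bounded between two positive constants, with total variation $\TV(W)$. Both may depend on all the randomness. Then every estimator satisfies
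\[
\E[\dsf(\est,\gamma^*)]\gtrsim
\frac{\exp\big(\frac1n\sum_{t=1}^n\E\log W(x'_t)\big)}{\E\big[\delta^{-1}\int_0^1W(x)\dd x+\TV(W)\big]},
\]
with an implied constant that does not depend on $W$.
\end{lemma}

\begin{lemma}\label{lem:median}
Let $0\le k,h\le D$, $m:=2k+1$ and $\theta:=\frac12\big(1+\frac1{2k+3}\big)$. Run the median rule with parameters $(k,h)$ on $n'\ge0$ items with i.i.d.\ uniform values. Let $N_z$ be the number of scores in $I_z$. Then
\[
\E[\conf]\lesssim\sqrt m\,D\,n'+m^2D\,2^h,
\qquad
\E\sum_{|z|=h}N_z^2\lesssim\theta^h(n')^2+mD\,n'.
\]
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:table}}\label{sec:pf-table}

\paragraph{Lower bound.}
Let $m=\lfloor n/3\rfloor$ and fix $s\le m$. Among the items $t\in(2m,3m]$, let $X$ count those with $x_t<x_s$, and let $Y$ count those with $U_t<U_s$. The number of these items in conflict with $s$ is at least $|X-Y|$ minus the number with $x_t=x_s$. The table is strictly increasing, so item $t$ ties with $s$ with probability at most $1/t$. The expected number of ties is thus at most $1$.

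By independence of the relative ranks, $\E[X\mid\F_{2m}]=f(r_s^*)$ for some function $f$. By~\eqref{eq:dirichlet}, $\E[Y\mid\F_{2m}]=m\rho/(2m+1)$, where $\rho$ is the rank of item $s$ among the first $2m$ items. Jensen's inequality gives
\[
\E|X-Y|\ge\E\Big|f(r_s^*)-\frac{m\rho}{2m+1}\Big| .
\]
Given $U_{1:m}$, the term $f(r_s^*)$ is fixed, and $\rho$ is a constant plus a $\mathrm{Bin}(m,U_s)$ variable. With probability $1/2$ we have $U_s\in[1/4,3/4]$, and then every atom of this binomial has mass $O(m^{-1/2})$. So $\E|X-Y|\gtrsim\sqrt m$. Summing over $s\le m$ gives $\E[\conf]\gtrsim n^{3/2}$ for large $n$.

\paragraph{Upper bound.}
Let $s<t$, and now let $\rho$ be the rank of $s$ among the first $t-1$ items. Under the percentile rule, a conflict between $s$ and $t$ requires $r_t^*$ to lie between $\rho$ and $(t+1)x_s$. Given $\F_{t-1}$, this has probability at most $|\rho/t-x_s|+2/t$. Since $\rho/t=\E[U_s\mid\F_{t-1}]$, the unconditional probability is at most $\E|U_s-x_s|+2/t$. Given $r_s^*$, the value $U_s$ has a beta law with mean $r_s^*/(s+1)$ and variance at most $1/(4s)$. Hence
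\begin{align}\label{eq:percentile}
\E\Big|U_s-\frac{r_s^*}{s+1}\Big|\le\frac1{2\sqrt s}.
\end{align}
Summing over $s<t\le n$ gives $\E[\conf]\lesssim n^{3/2}$. \qed

\subsection{Proof of Proposition~\ref{prop:median}}\label{sec:pf-median}

Apply Lemma~\ref{lem:median} with $h=D$ and $n'=n$. Since $m^2D2^D/n\lesssim L^3\delta\le1$, we get $\kappa\lesssim\sqrt m\,L$. Lemma~\ref{lem:raw} then bounds the expected error by $C(\theta^D+L^2/n)$. Finally, $L^2/n\le\delta$ and $\theta^D\le\delta(1+\frac1{2k+3})^D$. \qed

\subsection{Proof of Theorem~\ref{thm:zero}}\label{sec:pf-zero}

The median rule with $k=0$ has no conflicts. By Proposition~\ref{prop:median}, its error is at most $C\delta(4/3)^D\lesssim\delta^\alpha$.

For the lower bound, fix an estimator and an evaluator with $\kappa=0$. Almost surely, $U_s<U_t$ implies $x_s\le x_t$. Assign the scores $0$ and $1$ to the endpoints $0$ and $1$ of the value range. After time $n$, give each item the score of the lower endpoint of its gap, which creates no conflict. The \emph{window} of a gap, or of an interval $J_v$, is the closed interval between the scores of its endpoints. An item whose value lies in the interval has its score in the window. Let $N:=\lfloor n/2\rfloor$.

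\medskip\noindent\textbf{Step 1: Many pairs share a narrow window.}
Let $\ell_v$ be the length of the window of $J_v$. The lengths $\ell_{v0}$ and $\ell_{v1}$ are $\F_{\tau_v}$-measurable and sum to $\ell_v$. So~\eqref{eq:split} gives
\[
\E[w_{v0}^2\ell_{v0}+w_{v1}^2\ell_{v1}]=\tfrac13\E[w_v^2\ell_v],
\qquad\text{and hence}\qquad
\E\sum_{|v|=D}w_v^2\ell_v=3^{-D}.
\]
Using $\one\{\ell_v\le\delta\}\ge1-\ell_v/\delta$ and~\eqref{eq:moments}, we obtain
\[
\E\sum_{|v|=D}w_v^2\,\one\{\ell_v\le\delta\}\ge(2/3)^D-3^{-D}/\delta\ge\tfrac12(2/3)^D\ge\tfrac12(\delta/4)^\alpha .
\]
Call $v$ \emph{narrow} if $|v|=D$, $\ell_v\le\delta$ and $\sigma_v\le N$. The intervals $J_v$ with $|v|=D$ and $\sigma_v>N$ are disjoint, and each lies inside a gap at time $N$. The sum of their squared lengths is therefore at most that of the gaps, whose mean is $2/(N+2)\le4\delta^2$. It follows that
\begin{align}\label{eq:narrow}
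\E\sum_{v\text{ narrow}}w_v^2\gtrsim\delta^\alpha .
\end{align}

\medskip\noindent\textbf{Step 2: The second half is close to a memoryless channel.}
Let $[a(u),a(u)+\ell(u)]$ be the window of the gap at time $N$ that contains $u$. The $N+1$ window lengths are $\F_N$-measurable and sum to $1$. By~\eqref{eq:dirichlet}, $\E\int_0^1\ell(u)\dd u=1/(N+1)$.

Condition on $(U_{1:N},\epsilon_{1:N})$. This fixes the functions $a$ and $\ell$, the narrow nodes with their intervals, and $y_{1:N}$. Let $P$ be the conditional law of the pairs $(U_t,y_t)_{N<t\le n}$. Let $Q$ be the law under which these pairs are i.i.d., with $U_t$ uniform and
\[
y_t\mid U_t\ \sim\ \mathrm{Unif}\big[a(U_t)-\delta,\ a(U_t)+\ell(U_t)+\delta\big].
\]
The density of $P$ is $\prod_t(2\delta)^{-1}\one\{|y_t-x_t|\le\delta\}$, and $P$-almost surely each $x_t$ lies in $[a(U_t),a(U_t)+\ell(U_t)]$. So $P\ll Q$, with likelihood ratio $\prod_t(1+\ell(U_t)/(2\delta))$ almost surely under $P$. Averaging over the conditioning,
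\begin{align}\label{eq:kl}
\E\,\KL(P\|Q)\le\frac{n-N}{2\delta(N+1)}\le\frac1{2\delta}.
\end{align}

\medskip\noindent\textbf{Step 3: Bound the error under $Q$ and transfer it to $P$.}
Let $q(u,\eta)$ be the density of one pair $(U_t,y_t)$ under $Q$, and define
\[
\rho(\eta):=\min_{f\in[0,1]}\E_Q\big[\,|f-U_t|\ \big|\ y_t=\eta\big],
\qquad
\bar\rho:=\E_Q\,\rho(y_t)=\int\min_f\int_0^1|f-u|\,q(u,\eta)\dd u\dd\eta .
\]
Suppose $v$ is narrow and its window begins at $b_v$. For $u\in J_v$, the window $[a(u),a(u)+\ell(u)]$ lies in $[b_v,b_v+\delta]$. Hence $q\ge1/(3\delta)$ on $J_v\times[b_v,b_v+\delta]$. These rectangles are disjoint, and $\int_{J_v}|f-u|\dd u\ge w_v^2/4$ for every $f$. Therefore
\begin{align}\label{eq:rhobar}
\bar\rho\ge\frac1{12}\sum_{v\text{ narrow}}w_v^2 .
\end{align}
Let $S:=\sum_{N<t\le n}|\est(t)/n-U_t|$. Under $Q$ and given all the reports, the $U_t$ are independent and the law of $U_t$ depends only on $y_t$. Since $e^{-z}\le1-z/2$ on $[0,1]$,
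\[
\E_Q\,e^{-S}\le\E_Q\prod_{N<t\le n}\big(1-\rho(y_t)/2\big)\le e^{-(n-N)\bar\rho/2}.
\]
The change-of-measure inequality $\E_P[-S]\le\KL(P\|Q)+\log\E_Q\,e^{-S}$ now gives $\E_PS\ge n\bar\rho/4-\KL(P\|Q)$. We remove the conditioning and use~\eqref{eq:narrow}--\eqref{eq:rhobar} and $n\ge\delta^{-2}$, which yields $\E[S]/n\ge c\delta^\alpha-\delta$.

Finally, given $U_t$, the rank $\gamma^*(t)$ has the law of $1+\mathrm{Bin}(n-1,U_t)$. So $\E|\gamma^*(t)/n-U_t|\le2/\sqrt n\le2\delta$. By the triangle inequality, $\E[\dsf(\est,\gamma^*)]\ge c\delta^\alpha-3\delta\gtrsim\delta^\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:few}}\label{sec:pf-few}

\paragraph{Lower bound.}
Fix an evaluator with $\kappa\le K$, and set $x_t=0$ for $t>n$. Let
\[
q:=\frac K{4L}\le\frac14,\qquad h:=\Big\lceil\frac{L}{\log(2/(1+q))}\Big\rceil .
\]
Then $((1+q)/2)^h\le\delta$, $\ 2^h\le2\delta^{-3/2}$, and $h\le L/\log2+CK$. For $x\in[0,1]$, define $c_\emptyset(x)=0$ and
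\[
c_{v0}(x):=c_v(x)+\one\{x>x_{\tau_v}\},\qquad c_{v1}(x):=c_v(x)+\one\{x<x_{\tau_v}\}.
\]
An item with value in $J_v$ and score $x$ is in conflict with exactly $c_v(x)$ of the items $\tau_u$, as $u$ ranges over the proper ancestors of $v$. We apply Lemma~\ref{lem:test} with $x'=x$ and
\[
W(x):=\delta+\sum_{|v|=h}w_v\,q^{c_v(x)} .
\]

We first bound the denominator. For $x\ne x_{\tau_v}$ we have $q^{c_{v0}(x)}+q^{c_{v1}(x)}=(1+q)q^{c_v(x)}$. The functions $c_{v0}$ and $c_{v1}$ are $\F_{\tau_v}$-measurable. So~\eqref{eq:split} with $p=1$ and induction give
\[
\E\int_0^1W=\delta+\Big(\frac{1+q}2\Big)^h\le2\delta .
\]
Each $q^{c_v}$ is a product of $h$ monotone functions with values in $[0,1]$, and the weights $w_v$ sum to $1$. Hence $\TV(W)\le h$, and the denominator is at most $2+h$.

For the numerator, fewer than $2^h$ items have the form $\tau_u$ with $|u|<h$, and these satisfy $\log W(x_t)\ge-L$. Every other item $t\le n$ has $U_t\in J_v$ for one node $v=v(t)$ of depth $h$, and
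\[
\log W(x_t)\ge-\log(1/w_{v(t)})-c_{v(t)}(x_t)\log(1/q).
\]
The conflicts counted by $c_{v(t)}(x_t)$ are between $t$ and earlier items, so these counts sum to at most $\conf$. By~\eqref{eq:binomial} and~\eqref{eq:moments}, $\E\sum_{|v|=h}n_v\log(1/w_v)\le nh/2$. Therefore
\[
\frac1n\sum_t\E\log W(x_t)\ge-\frac h2-K\log\frac{4L}K-\frac{2^hL}n\ge-\beta L-CK\log\frac{eL}K .
\]
For $1\le K\le L$ we have $(eL/K)^K\ge eL$. So the factor $c/(2+h)$ from Lemma~\ref{lem:test} is absorbed by increasing $C$, and the lower bound follows.

\paragraph{Upper bound.}
It is enough to treat $K=1$. Let $\widehat w_v:=1/(\sigma_v+1)$, which the evaluator knows as soon as $J_v$ is created. Since $J_v$ is a gap at that time,~\eqref{eq:dirichlet} gives
\begin{align}\label{eq:what}
\E[w_v\mid\F_{\sigma_v}]=\widehat w_v,\qquad\E[w_v^2\mid\F_{\sigma_v}]\le2\widehat w_v^2 .
\end{align}
Put $a:=\sqrt{2D\log D}$ and $\Lambda:=2^De^{-D/2+a}>1$. Call a node \emph{dense} if $2^{|v|}\widehat w_v>\Lambda$. On each path from the root, call the first node that is dense or has depth $D$ \emph{terminal}. Both properties of $v$ are $\F_{\sigma_v}$-measurable, and the root is not terminal.

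The evaluator works as follows. If $u$ is a proper ancestor of a terminal node, then item $\tau_u$ receives the midpoint of $I_u$. If $v$ is terminal, then the items with values in $J_v$ are scored by a separate copy of the median rule with parameters $(D,D-|v|)$, rescaled to $I_v$. Given $U_{1:\sigma_v}$ and $n_v$, these items have i.i.d.\ uniform values in $J_v$, so Lemma~\ref{lem:median} applies to each copy.

A conflict can occur only within one copy, and only if that copy has positive depth, in which case its terminal node is dense. Moreover, $\sum_{v\text{ terminal}}2^{D-|v|}=2^D$. By Lemma~\ref{lem:median} and~\eqref{eq:binomial},
\begin{align}\label{eq:hybrid}
\kappa\lesssim D^{3/2}\sum_{j=1}^D\E\sum_{|v|=j}w_v\one\{v\text{ dense}\}+\frac{D^32^D}n .
\end{align}
Let $s:=4a/D$. For a dense node of depth $j$ we have $1\le(2^j\widehat w_v/\Lambda)^s$. By~\eqref{eq:what} and Jensen's inequality, $\E\widehat w_v^{1+s}\le\E w_v^{1+s}$. Together with~\eqref{eq:moments} and $\log(1+s/2)\ge s/2-s^2/8$, this gives, for $j\le D$,
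\[
\E\sum_{|v|=j}w_v\one\{v\text{ dense}\}
=\E\sum_{|v|=j}\widehat w_v\one\{v\text{ dense}\}
\le\Lambda^{-s}\Big(\frac{2^s}{1+s/2}\Big)^j
\le e^{-sa+Ds^2/8}=D^{-4}.
\]
So~\eqref{eq:hybrid} gives $\kappa\le C(D^{-3/2}+L^3\delta)\le1$.

It remains to bound the error. Each bin contains at most $D$ scores assigned outside the copies, and these contribute $O(D/n)$ to $\sum_z\mu_z^2$. For $k=D$ we have $\theta^{D-|v|}\le2\cdot2^{|v|-D}\le\delta\,2^{|v|}$. Lemma~\ref{lem:median} and~\eqref{eq:binomial} then give
\[
\E\sum_z\mu_z^2\lesssim\delta\,\E\sum_{v\text{ terminal}}2^{|v|}w_v^2+\frac{D^2}n .
\]
The parent of a terminal node is not dense, and $\widehat w$ decreases along paths. So every terminal node has $2^{|v|}\widehat w_v\le2\Lambda$. By~\eqref{eq:what},
\[
\E\sum_{v\text{ terminal}}2^{|v|}w_v^2\le4\Lambda\,\E\sum_{v\text{ terminal}}\widehat w_v=4\Lambda\,\E\sum_{v\text{ terminal}}w_v=4\Lambda .
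\]
By Lemma~\ref{lem:raw}, the expected error is at most $C\delta\Lambda\lesssim e^{-D/2+a}\le\delta^\beta e^{a}$. \qed

\subsection{Proof of Theorem~\ref{thm:many}}\label{sec:pf-many}

\paragraph{Upper bound.}
Let $C_1\ge1$ be a valid constant in the load bound of Proposition~\ref{prop:median}. If $K<C_1L$, the claimed bound exceeds $1$ once $C\ge C_1^2$, so there is nothing to prove. Otherwise, take the largest integer $k\le D$ with $C_1\sqrt{2k+1}\,L\le K$. Either $k=D$ or $2k+3>K^2/(C_1L)^2$. In both cases $D/(2k+3)\le1+CL^3/K^2$, and Proposition~\ref{prop:median} gives the claim.

\paragraph{Lower bound.}
Lemma~\ref{lem:test} with $W\equiv1$ gives $R(\infty)\gtrsim\delta$, which settles the case $K>L^{3/2}$. Now let $L\le K\le L^{3/2}$ and fix an evaluator with $\kappa\le K$.

We first remove ties. Every item $t$ equals $\tau_v$ for one node $v$; let $z_t$ be the midpoint of $I_v$. Then $z_t$ is $\F_t$-measurable, and $U_s<U_t$ implies $z_s<z_t$. Put $x'_t:=(1-\delta)x_t+\delta z_t$. We have $|x'_t-x_t|\le\delta$, and
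\begin{align}\label{eq:strict}
\text{if $s\ne t$ are not in conflict, then $x'_s<x'_t$ if and only if $U_s<U_t$.}
\end{align}
Set
\[
S:=\lfloor L/4\rfloor,\qquad m:=\big\lceil(1152K/S)^2\big\rceil,\qquad\lambda:=\frac1{8\sqrt m},\qquad t_j:=2^jm,\qquad T:=t_{S+1}.
\]
Since $m\lesssim L$, we have $T\le\delta^{-1/4}$. Draw offsets $\vartheta_1,\ldots,\vartheta_S$ uniformly from $\{0,\ldots,m-1\}$, independently of everything else. In this proof we adjoin them to every $\F_t$, which does not affect~\eqref{eq:dirichlet}.

\medskip\noindent\textbf{Step 1: Define one bet for each stage $j\in[S]$.}
At time $t_j-1$ there are $t_j$ gaps, which we number $0,\ldots,t_j-1$ from below. Assign gap $g$ to the block
\[
\bl_j(g):=\big\lfloor((g+\vartheta_j)\bmod t_j)/m\big\rfloor .
\]
This gives $2^j$ blocks of $m$ gaps each. Pair block $0$ with block $1$, block $2$ with block $3$, and so on, and write $\bar b$ for the partner of $b$. Let $Y_b$ be the number of items among $t_j,\ldots,2t_j-1$ whose values fall in block $b$. Define
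\[
\xi_j(b):=\mathrm{sign}(Y_b-Y_{\bar b})\in\{-1,0,1\}.
\]

To pass from scores to gaps we use only the most recent items, $A_j:=\{t_j/2,\ldots,t_j-1\}$. For $x\in[0,1]$, let $\pi_j(x)$ be the lowest gap that lies above the values of exactly $|\{s\in A_j:x'_s<x\}|$ items of $A_j$. Put
\[
\phi_j(x):=\xi_j\big(\bl_j(\pi_j(x))\big),\qquad W(x):=\exp\Big(\lambda\sum_{j=1}^S\phi_j(x)\Big).
\]

\medskip\noindent\textbf{Step 2: The bets are fair at a fixed point of the scale.}
Fix $x$. The block $\bl_j(\pi_j(x))$ is $\F_{t_j-1}$-measurable. Given $\F_{t_j-1}$ the gap lengths are exchangeable, so $\phi_j(x)$ is conditionally symmetric about $0$. Hence
\[
\E[e^{\lambda\phi_j(x)}\mid\F_{t_j-1}]\le\cosh\lambda\le e^{\lambda^2/2}.
\]
Since $\phi_j(x)$ is $\F_{t_{j+1}-1}$-measurable, iterating gives $\E W(x)\le e^{S\lambda^2/2}$. The function $W$ is left-continuous and has at most $T$ jumps, each of size at most $e^S\le\delta^{-1/4}$. Therefore
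\begin{align}\label{eq:denominator}
\E\Big[\delta^{-1}\int_0^1W+\TV(W)\Big]\le2\delta^{-1}e^{S\lambda^2/2}.
\end{align}

\medskip\noindent\textbf{Step 3: The bets are favorable at the value of a late item.}
Fix a stage $j$ and an item $i$ with $T\le i\le n$. Let $G$ be the gap at time $t_j-1$ that contains $U_i$. At time $2t_j-1$ there are $2t_j$ gaps, of which $m+Y_b$ lie in block $b$. Given $\F_{2t_j-1}$, each is equally likely to contain $U_i$. There are $t_j/(2m)$ pairs of blocks, so
\[
\E\,\xi_j(\bl_j(G))=\frac1{2t_j}\,\E\sum_b(m+Y_b)\,\xi_j(b)=\frac1{4m}\,\E|Y_0-Y_1| .
\]
Let $\omega_0$ and $\omega_1$ be the total lengths of blocks $0$ and $1$. By~\eqref{eq:dirichlet}, their sum has mean $2m/t_j$ and is independent of $V:=\omega_0/(\omega_0+\omega_1)\sim\mathrm{Beta}(m,m)$. By Jensen's inequality,
\[
\E|Y_0-Y_1|\ge t_j\,\E|\omega_0-\omega_1|=2m\,\E|2V-1| .
\]
Direct integration gives $\E|2V-1|=4^{-m}\binom{2m}m\ge1/(2\sqrt m)$. Hence
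\begin{align}\label{eq:signal}
\E\,\xi_j(\bl_j(G))\ge\frac1{4\sqrt m}.
\end{align}

\medskip\noindent\textbf{Step 4: With few conflicts, the score points to the same block as the value.}
Let $X_{ij}$ be the number of items of $A_j$ in conflict with $i$, and let $G':=\pi_j(x'_i)$. Exactly $|G-G'|$ of the first $t_j-1$ values lie between the gaps $G$ and $G'$. By~\eqref{eq:strict}, the number of them that belong to $A_j$ is
\[
\Big|\,|\{s\in A_j:U_s<U_i\}|-|\{s\in A_j:x'_s<x'_i\}|\,\Big|\le X_{ij}.
\]
Sort the first $t_j-1$ items by value. Call a run of $\ell\ge1$ consecutive items in this order \emph{sparse} if at most $\ell/4$ of them belong to $A_j$. Let $Z$ be the length of the longest sparse run that borders $G$ from above or from below, with $Z=0$ if there is none. The run between $G$ and $G'$ is either sparse or has length at most $4X_{ij}$. So
\[
|G-G'|\le4X_{ij}+Z .
\]
The positions of $A_j$ in the sorted order form a uniformly random subset of density at least $1/2$, and this subset is independent of $G$. Hoeffding's inequality for sampling without replacement~\cite{hoeffding} states that the mean of $\ell$ draws from a population in $[0,1]$ falls at least $u$ below its expectation with probability at most $e^{-2\ell u^2}$. So a given run of length $\ell$ is sparse with probability at most $e^{-\ell/8}$, and
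\[
\E Z\le2\sum_{\ell\ge1}\ell e^{-\ell/8}\le128 .
\]
The offset $\vartheta_j$ is independent of $(G,G')$, and it places a block boundary between any two consecutive gaps with probability $1/m$. Thus $\bl_j(G)\ne\bl_j(G')$ with probability at most $\E|G-G'|/m$. Combining this with~\eqref{eq:signal} and $|\xi_j|\le1$,
\begin{align}\label{eq:stage}
\E\,\phi_j(x'_i)\ge\frac1{4\sqrt m}-\frac{8\,\E X_{ij}+256}m .
\end{align}

\medskip\noindent\textbf{Step 5: Sum over the stages.}
The sets $A_j$ are disjoint and contain only items before time $T$. So $\sum_{i\ge T}\sum_jX_{ij}\le\conf$. We use~\eqref{eq:stage} for $i\ge T$ and $\phi_j\ge-1$ for $i<T$, which gives
\[
\frac1n\sum_{i=1}^n\sum_{j=1}^S\E\,\phi_j(x'_i)\ge\frac S{4\sqrt m}-\frac{8K+256S}m-\frac{2ST}n .
\]
Since $4S\le K$, the second term is at most $72K/m\le S/(16\sqrt m)$. Since $T/n\le\delta^{7/4}$ and $m\lesssim L$, the third term is also at most $S/(16\sqrt m)$. The right-hand side is therefore at least $S\lambda$, and so $\frac1n\sum_i\E\log W(x'_i)\ge S\lambda^2$. Lemma~\ref{lem:test} and~\eqref{eq:denominator} now give
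\[
\E[\dsf(\est,\gamma^*)]\gtrsim\delta\,e^{S\lambda^2/2}=\delta\exp\Big(\frac S{128m}\Big)\ge\delta\exp\Big(\frac{cL^3}{K^2}\Big).
\]
\qed

\appendix
\section{Auxiliary results}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:raw}}

The unnormalized footrule distance between two rankings is at most twice the number of pairs on which they disagree~\cite{dg}. A pair that $\est_0$ orders wrongly is either in conflict or has $|x_s-x_t|\le2\delta$. Bins are longer than $\delta/4$, so in the second case the two bins are at most $8$ apart. Numbering the bins consecutively, the number of such unordered pairs is at most
\[
\frac{n^2}2\sum_{|z-z'|\le8}\mu_z\mu_{z'}\le\frac{17n^2}2\sum_z\mu_z^2 .
\]
\qed

\subsection{Proof of Lemma~\ref{lem:test}}

Write $H$ for Shannon entropy, $\mathsf h$ for differential entropy and $I$ for mutual information. Let $B_t$ be the bin of $x'_t$. Let $\mu$ be the empirical distribution of $B=B_{1:n}$, and put $\Ent(\mu):=\sum_z\mu_z\log(1/\mu_z)$.

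\paragraph{Information supplied by the reports.}
Given $\gamma^*$, the vector $y$ has density $(2\delta)^{-n}$ on its support, so $\mathsf h(y\mid\gamma^*)=n\log(2\delta)$. Given $B$, it lies in a cube of side $5\delta$, so $\mathsf h(y)\le H(B)+n\log(5\delta)$. There are at most $2^{n+2^D}\le4^n$ possible values of $\mu$, and each arises from at most $e^{n\Ent(\mu)}$ sequences $B$. Hence
\[
I(\gamma^*;y)\le n\big(\E\,\Ent(\mu)+C\big).
\]

\paragraph{Information needed by the estimator.}
Let $\eta:=\E[\dsf(\est,\gamma^*)]$. An integer random variable $Z$ satisfies $H(Z)\le\log(1+\E|Z|)+C$, by comparison with the law proportional to $e^{-|z|/(1+\E|Z|)}$. Applying this to each $\gamma^*(t)-\est(t)$ and using concavity gives $H(\gamma^*\mid y)\le n\log(1+n\eta)+Cn$. Since $H(\gamma^*)\ge n\log n-n$, the two bounds yield
\[
\eta+1/n\ge c\exp(-\E\,\Ent(\mu)).
\]
The right-hand side is at least $c\,2^{-D}\ge c\delta/4$, while $1/n\le\delta^2$. So $\eta\gtrsim\exp(-\E\,\Ent(\mu))$.

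\paragraph{Bounding the entropy with $W$.}
Let $W_z$ be the supremum of $W$ on bin $z$. It is at most the average of $W$ on the bin plus the oscillation of $W$ there. So $\sum_zW_z\le2^D\int_0^1W+\TV(W)$. By Gibbs' inequality,
\[
\Ent(\mu)\le\log\sum_zW_z-\sum_z\mu_z\log W_z\le\log\Big(2^D\!\int_0^1W+\TV(W)\Big)-\frac1n\sum_t\log W(x'_t).
\]
Take expectations, apply Jensen's inequality to the first term, and use $2^D<4/\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:median}}

Call nodes of depth less than $h$ \emph{inner}, and nodes of depth $h$ \emph{leaves}. Continue the sequence forever so that every inner node fills, while counting only the first $n'$ items in $\conf$ and $N_z$. In this proof, $J_v$ is the interval of values that the median rule routes to $v$, and $w_v:=|J_v|$.

Rescale the values held at each inner node $v$ from $J_v$ to $(0,1)$. These rescaled values are i.i.d.\ uniform, jointly over all inner nodes. Indeed, given the values held at the root, the later values in $J_0$ and in $J_1$ form two independent i.i.d.\ uniform sequences, and the claim follows by induction. In particular, the ratios $V_v:=w_{v0}/w_v$ are i.i.d.\ $\mathrm{Beta}(k+1,k+1)$, so
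\[
\mathrm{Var}(V_v)=\frac1{4(m+2)},\qquad\E\sum_{|v|=j}w_v^2=\theta^j,\qquad\theta\le\frac23 .
\]
Consider a leaf $z$ at the moment its parent fills (time $0$ if $h=0$). By then $J_z$ is determined, and so are all items held by its proper ancestors. Given the past, the later values are i.i.d.\ uniform, and those in $J_z$ are exactly the ones that $z$ will hold. We call this fact $(\ast)$.

\paragraph{Second moment.}
By $(\ast)$, the number of the first $n'$ items held by leaf $z$ has second moment at most $(n')^2\E w_z^2+n'\E w_z$. These bounds sum to $\theta^h(n')^2+n'$. Every other score in $I_z$ comes from a proper ancestor of $z$, so there are at most $mh$ of them. The squares of these counts sum to at most $mhn'$. This proves the second claim.

\paragraph{Conflicts.}
Two items held by the same leaf are tied. Two items held by distinct nodes, neither an ancestor of the other, are correctly ordered. There are at most $m2^h$ items at inner nodes, and each has at most $mh$ items at its own node or above. So there are at most $m^2h2^h$ conflicts among items at inner nodes.

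It remains to count conflicts between inner nodes and leaves. For $u$ in the interval $J_z$ of a leaf, let $g(u)$ be the midpoint of $I_z$. For an item $t$ held by an inner node $v$, let
\[
e_t:=\mathrm{Leb}\{u\in J_v:(u-U_t)(g(u)-x_t)<0\}.
\]
Applying $(\ast)$ to each leaf and summing shows that the expected number of the remaining conflicts is at most $n'\,\E\sum_te_t$, where the sum is over all items held by inner nodes.

Fix an inner node $v$, and rescale both $I_v$ and $J_v$ to the unit interval. For $0\le i\le h-|v|$, let $\Gamma_i$ be the increasing piecewise linear map that sends $I_{vu}$ onto $J_{vu}$ for each word $u$ of length $i$. Then $\Gamma_0$ is the identity, and
\[
\|\Gamma_{i+1}-\Gamma_i\|_\infty=\max_{|u|=i}\frac{w_{vu}}{w_v}\Big|V_{vu}-\frac12\Big| .
\]
Bounding the maximum by the Euclidean norm shows that its mean is at most $\theta^{i/2}/(2\sqrt m)$. Summing over $i$, the distance $\Delta_v:=\|\Gamma_{h-|v|}-\Gamma_0\|_\infty$ satisfies $\E\Delta_v\le3/\sqrt m$.

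In the rescaled coordinates, $g$ differs from the identity by at most $\Delta_v+2^{|v|-h}$. Let $t$ be the $s$th item held by $v$, with rescaled value $A$ and rescaled score $p$. A rescaled value in conflict with $t$ must then lie within $|A-p|+\Delta_v+2^{|v|-h}$ of $A$. Hence
\[
e_t\le2w_v\big(|A-p|+\Delta_v+2^{|v|-h}\big).
\]
The expression in parentheses is independent of $w_v$, and $\E|A-p|\le1/(2\sqrt s)$ by~\eqref{eq:percentile}. The lengths $w_v$ at each depth sum to $1$. Summing over $s\le m$ and over all inner nodes gives
\[
\E\sum_te_t\le\sum_{j=0}^{h-1}2\big(\sqrt m+3\sqrt m+m2^{j-h}\big)\le8h\sqrt m+2m\lesssim\sqrt m\,D,
\]
where the last step uses $h\le D$ and $m\le2D+1$. \qed

\end{document}
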